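# The Complexity of Stationary Points for Sums of Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of locating a stationary point of a sum of $m$ Lipschitz quasiconvex functions on a convex body in $\mathbb R^n$, for fixed $m\ge2$. No smoothness or weak convexity is assumed. If each term can be minimized separately, a deterministic method using exact comparisons of function values comes within $\delta$ of a point whose descent slope is at most $\epsilon$. Its running time is $\epsilon^{-(m-2)}$ times a polynomial in $n$, $\log(1/\delta\epsilon)$ and the logarithm of the aspect ratio of the body. Thus two terms can be handled in polynomial time. For every $m$, the exponent $m-2$ is optimal among deterministic methods, even those using derivatives, already for $\delta=\epsilon^{m-1}$ and $n=O(\log(1/\epsilon))$. Without separate minimization the task can require exponentially many function values. The same upper bound then holds for a weaker notion of critical point, defined by the Goldstein subdifferentials of the terms.

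**Keywords:** Quasiconvex minimization, structured optimization, proximal subproblems, oracle complexity, local search.

## 1 Introduction

Quasiconvexity is not preserved by addition, yet sums of quasiconvex functions are common. They occur in fractional programming, as aggregate utilities, and inside proximal methods. In this paper we consider the problem

$$\min\{F(x)=f_1(x)+\dots+f_m(x):x\in X\},\tag{1.1}$$

where $X\subset\mathbb R^n$ is a convex body and each $f_i$ is Lipschitz and quasiconvex. The closest earlier results are the following.

Papa Quiroz, Mallma Ramirez and Oliveira (2015) studied a proximal method for a locally Lipschitz quasiconvex $f$. Its subproblems have the objective

$$f(x)+\lambda_kd(x,x^{k-1}),\tag{1.2}$$

a sum of two quasiconvex functions. Since (1.2) may have many local minimizers, they ask only for an approximate stationary point, and they argue that this is more practical than global minimization. They close by proposing the study of structured problems in the quasiconvex case.

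Global minimization of (1.1) is NP-hard for $m=2$, see Pardalos and Vavasis (1991) and Freund and Jarre (2001). Hu et al. (2017) analyzed subgradient methods for terms with a common minimizer. Pang and Peng (2025) developed descent methods for a class that includes sums of ratios.

Fearnley et al. (2025) proved that computing a KKT point of a quadratic on a box is CLS-complete. By the preprint arXiv:2612.28880, two negative eigenvalues suffice. Such a quadratic is a sum of three quasiconvex functions on the box. So a running time polynomial in $\log(1/\epsilon)$ is unlikely for $m\ge3$, but this gives no rate.

For smooth functions on a cube of fixed dimension $n$, Hollender and Zampetakis (2023) refined the method of Bubeck and Mikulincer (2020) and obtained $O(\epsilon^{-(n-1)/2})$ queries. For $n=2$ this matches the lower bound of Vavasis (1993). For general Lipschitz functions, Kornowski and Shamir (2022) showed that getting near an approximately stationary point takes exponentially many queries in $n$. Goldstein stationary points can be found by randomized methods at a cost polynomial in $1/\delta$ and $1/\epsilon$, see Zhang et al. (2020) and Davis et al. (2022).

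These works leave three questions.

- The local version of (1.2) is expected to be easier than the global one. Is a stationary point of a sum of two nonsmooth quasiconvex functions computable in polynomial time?
- Further terms add nonconvexity. What exactly does each one cost?
- A quasiconvex function may have flat regions that hide its minimizers. What can be computed in their presence?

We answer them for fixed $m$, under the normalization and oracle model of Section 3. If each term can be minimized separately, a $(\delta,\epsilon)$-stationary point (Definition 2.1) can be computed deterministically in time

$$\epsilon^{-(m-2)}\cdot\operatorname{poly}\Big(n,\log\frac1{r\delta\epsilon}\Big),\tag{1.3}$$

where $r$ is an inner radius of $X$ (Theorem 4.1). For $m\ge3$ and $\delta=\epsilon^{m-1}$, every deterministic method needs $\epsilon^{-(m-2)}$ queries up to logarithmic factors, in dimension $O(\log(1/\epsilon))$ (Theorem 5.1). Hence each term after the second costs one factor $1/\epsilon$.

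Without separate minimization, (1.3) still holds for $(\delta,\epsilon)$-critical points (Theorem 4.2). It fails for $(\delta,\epsilon)$-stationary points (Proposition 4.2).

Section 2 collects definitions and facts on convex bodies. Section 3 reduces (1.1) to a function of $m-1$ variables. Section 4 presents and analyzes the method, Section 5 proves the lower bound, and Section 6 lists what remains open.

## 2 Basic Results

We write $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and $\mathbb B(x,r)$ for the closed Euclidean ball. Tolerances are rational numbers in $(0,1)$. Implied constants and polynomials may depend on $m$.

### 2.1 Stationary and Critical Points

Let $\partial^\circ$ be the Clarke subdifferential. The subdifferential of Goldstein (1977) is the compact convex set
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial^\circ f(y).$$

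**Definition 2.1** *A point $\bar x\in X$ is $\epsilon$-stationary for (1.1) if its descent slope is at most $\epsilon$, that is,*
$$\liminf_{X\ni y\to\bar x}\frac{F(y)-F(\bar x)}{\|y-\bar x\|}\ge-\epsilon.$$
*A point of $X$ is $(\delta,\epsilon)$-stationary if it lies within $\delta$ of an $\epsilon$-stationary point.*

**Remark 2.1** The condition says that $0$ is a Fréchet subgradient at $\bar x$ of $F+\epsilon\|\cdot-\bar x\|$ plus the indicator of $X$. The sum rule (Rockafellar and Wets (1998), Corollary 10.9) then gives $g_i\in\partial^\circ f_i(\bar x)$ with $\langle\sum_ig_i,y-\bar x\rangle\ge-\epsilon\|y-\bar x\|$ for all $y\in X$.

**Definition 2.2** *A point $x\in X$ is $(\delta,\epsilon)$-critical if there are $g_i\in\partial_\delta f_i(x)$ such that $\langle\sum_ig_i,y-x\rangle\ge-\epsilon$ for all $y\in X$.*

### 2.2 Convex Bodies Given by Oracles

A compact convex set $K$ is *centered* if we have a membership oracle for it, a rational ball inside it and a rational ball containing it. A *cut for $K$ at $a$ with tolerance $\zeta$* is a vector $u$ with $|u|_\infty=1$ and $\langle u,y-a\rangle\le\zeta$ for all $y\in K$. Polynomial time refers to the dimension and the bit length of the data, with oracle calls at unit cost.

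**Theorem 2.1**

a) *Let $K$ be centered, and let $h$ be a convex function with a known Lipschitz constant that can be evaluated to any precision. A point $x\in K$ with $h(x)\le\min_Kh+\zeta$ can be found in polynomial time.*

b) *If $K$ is centered and $a\notin K$ is rational, a cut for $K$ at $a$ with tolerance $\zeta$ can be found in polynomial time.*

c) *Given $\zeta$, the ellipsoid method proposes points and tolerances in polynomial time, each after receiving a cut at its previous point. If all these are cuts for one convex set $K\subset\mathbb B(0,1)$ containing a ball of radius $\zeta$, then their number is at most $\operatorname{poly}(n,\log(1/\zeta))$.*

**Proof.** See Grötschel et al. (1988), Sections 3.2, 4.3 and 4.4, where the weak versions are proved. To obtain a), contract the output slightly towards the center of the inner ball. To obtain b), first move $a$ slightly away from that center. ∎

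## 3 The Level Function

The normalization in the first assumption is obtained by translation and scaling.

**Assumption A.** $X$ is compact and convex, has a membership oracle, and satisfies $\mathbb B(0,r)\subset X\subset\mathbb B(0,1)$ with $r$ known. Each $f_i:\mathbb R^n\to\mathbb R$ is 1-Lipschitz, is quasiconvex on $X$, and satisfies $|f_i|\le1$ on $X$. For rational $x\in X$ and $t$, an oracle decides whether $f_i(x)\le t$.

**Assumption B.** For each $i$ and $\eta>0$, a point $a_i\in X$ with $f_i(a_i)\le\min_Xf_i+\eta$ can be obtained in polynomial time.

By bisection, Assumption A lets us evaluate $f_i$ to any precision.

**Lemma 3.1** *Under Assumption A, let $a\in X$, $\eta\in(0,1)$ and $t\ge f_i(a)+\eta$ be rational. Then $\{x\in X:f_i(x)\le t\}$ is centered.*

**Proof.** The set is convex. It contains $(1-\eta/2)a+(\eta/2)X$, whose points lie within $\eta$ of $a$. Hence it contains $\mathbb B((1-\eta/2)a,\eta r/2)$. ∎

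Put $p=m-1$. For $s\in\mathbb R^p$, with the convention $s_m=0$, define
$$M(x,s)=m\max_{1\le i\le m}\big(f_i(x)-s_i\big)+\sum_{i=1}^ps_i,\qquad\varphi(s)=\min_{x\in X}M(x,s).$$
This is a scalarization of the type introduced by Pascoletti and Serafini (1984). We call $\varphi$ the *level function*.

Let $\sigma=(f_1-f_m,\dots,f_p-f_m)$ and $\nu(u)=m\max\{0,u_1,\dots,u_p\}-\sum_iu_i$. Then

$$M(x,s)=F(x)+\nu(\sigma(x)-s).\tag{3.4}$$

The number $\nu(u)$ is the sum of the gaps between $0,u_1,\dots,u_p$ and their maximum, so $\nu(u)\ge|u|_\infty$. Both $\nu$ and $\varphi$ are $2m$-Lipschitz for $|\cdot|_\infty$.

**Lemma 3.2** *Under Assumptions A and B, given rational $s$ and $\zeta$, one can compute in polynomial time a point $x\in X$ with $M(x,s)\le\varphi(s)+\zeta$. In particular, $\varphi$ can be evaluated to any precision in polynomial time.*

**Proof.** Let $v^*=\min_X\max_i(f_i-s_i)$ and $\eta=\zeta/(5m)$. Take $a_i$ from Assumption B and rational $t_i\in[f_i(a_i)+\eta,f_i(a_i)+2\eta]$. Then $v_0=\max_i(t_i-s_i)\le v^*+3\eta$.

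For $v\ge v_0$, the sets $K_i=\{x\in X:f_i(x)\le v+s_i\}$ are centered by Lemma 3.1. Minimize $\max_i\|x_i-x_m\|_1$ over $K_1\times\dots\times K_m$ with accuracy $\eta$. If the value found exceeds $\eta$, the $K_i$ have no common point, so $v<v^*$. Otherwise $\max_i(f_i(x_m)-s_i)\le v+\eta$.

Bisect on $v$, starting with the lower end $v_0$, until the interval has length at most $\eta$. The lower end never exceeds $v^*+3\eta$. We therefore obtain $x$ with $\max_i(f_i(x)-s_i)\le v^*+5\eta$. ∎

## 4 Level Trapping Method

**Example 4.1** Assumption B holds for convex terms by Theorem 2.1. It also holds for a linear-fractional term with denominator bounded away from zero, by bisection on its value. So sums of linear ratios are covered. The subproblem (1.2), on a body around which both terms are Lipschitz, is the case $m=2$. There $f$ need not satisfy Assumption B, and we treat this situation in Subsection 4.3.

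### 4.1 The Algorithm

We apply the parallel trap of Bubeck and Mikulincer (2020), in the form of Hollender and Zampetakis (2023), to $\varphi$ instead of $F$. We keep a positive margin $\mu$, which will let us return to $X$.

**Initialization:** Set
$$\alpha=\frac\epsilon4,\quad\rho=\frac{\epsilon\delta}{6m},\quad T=p\Big\lceil\log_{3/2}\frac{8m+10}\rho\Big\rceil,\quad\beta=\frac\alpha T,\quad\mu=\frac{\beta\rho}{24}.$$
Let $R=[-4m-5,4m+5]^p$, $s=0$ and $k=0$.

**Main Steps:** Let $\ell$ be the length of a longest side of $R$. Let $E_1,E_2$ be the cross sections of $R$ that divide this side into thirds.

1. Choose in $E_1\cup E_2$ a grid that comes within $\beta\ell/(36m)$ of every point, in the norm $|\cdot|_\infty$.
2. Among $s$ and the grid points, choose $s'$ minimizing $\varphi+k\beta|\cdot-s|_\infty$ up to an error $\mu/T$.
3. Remove from $R$ the outer third, along this side, that is farther from $s'$. Replace $s$ by $s'$ and $k$ by $k+1$.

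**Stop Criterion:** When all sides of $R$ are at most $\rho$, return $x\in X$ with $M(x,s)\le\varphi(s)+\mu/2$.

### 4.2 Complexity Results

**Proposition 4.1** *Under Assumption A the method stops after at most $T$ steps. At that time $s\in R$ and*

$$\varphi(u)+\alpha|u-s|_\infty\ge\varphi(s)+\mu\qquad\text{for all }u\in\operatorname{bd}R.\tag{4.5}$$

**Proof.** Each step multiplies a side longer than $\rho$ by $2/3$, which gives the bound $T$. Step 3 keeps $s'$ in the box. It remains to show that after $k$ steps

$$\varphi(u)+k\beta|u-s|_\infty\ge\varphi(s)+2\mu-k\mu/T\qquad(u\in\operatorname{bd}R).\tag{4.6}$$

Using only $|f_i|\le2$, we have $\varphi(0)\le2m$ and, by (3.4), $\varphi(u)\ge|u|_\infty-2m-4$. This gives (4.6) for $k=0$.

Assume (4.6) and put $\theta=\varphi+k\beta|\cdot-s|_\infty$, a $3m$-Lipschitz function. By the triangle inequality,
$$\varphi(u)+k\beta|u-s'|_\infty-\varphi(s')\ge\theta(u)-\theta(s').$$
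On the old boundary the right side is at least $2\mu-(k+1)\mu/T$, because $\theta(s')\le\varphi(s)+\mu/T$.

On the new facet, the right side is at least $-\beta\ell/12-\mu/T$ by the choice of the grid. There we also have $|u-s'|_\infty\ge\ell/6$. Adding $\beta|u-s'|_\infty$ raises the bound to $\beta\ell/12-\mu/T\ge2\mu-\mu/T$. So (4.6) holds for $k+1$. ∎

**Theorem 4.1** *Fix $m\ge2$. Under Assumptions A and B, the method returns a $(\delta,\epsilon)$-stationary point of (1.1) within the time (1.3). For $m=2$ this time is polynomial.*

**Proof.** Each step evaluates $\varphi$ at $O((T/\epsilon)^{p-1})$ points, and $T=O(\log(2/\delta\epsilon))$. Lemma 3.2 gives the running time.

For correctness we use a perturbation in the manner of Ekeland (1974). Let $(\bar x,\bar s)$ minimize
$$M(y,u)+\alpha|u-s|_\infty+\frac\epsilon2\|y-x\|$$
over the compact set $X\times R$. The minimum is at most $M(x,s)\le\varphi(s)+\mu/2$. By (4.5), $\bar s$ is interior to $R$. Moreover,
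$$\frac\epsilon2\|\bar x-x\|\le\varphi(s)-\varphi(\bar s)+\frac\mu2\le3m\rho,$$
so $\|\bar x-x\|\le\delta$.

For $y\in X$ near $\bar x$, the point $u=\bar s+\sigma(y)-\sigma(\bar x)$ lies in $R$ and satisfies $|u-\bar s|_\infty\le2\|y-\bar x\|$. By (3.4), $M(y,u)-M(\bar x,\bar s)=F(y)-F(\bar x)$. Minimality now gives
$$F(y)-F(\bar x)\ge-(2\alpha+\epsilon/2)\|y-\bar x\|=-\epsilon\|y-\bar x\|.\qquad∎$$

### 4.3 Terms That Cannot Be Minimized

Assumption B cannot be dropped from Theorem 4.1. The following example hides a cone of descent, an idea taken from Kornowski and Shamir (2022).

**Proposition 4.2** *Let $m=2$ and $X=\mathbb B(0,1)$. Consider any algorithm, possibly randomized, that uses at most $T$ function values. On some instance satisfying Assumption A, it returns a $(1/4,1/24)$-stationary point with probability at most $(T+1)e^{-n/32}$.*

**Proof.** For a unit vector $w$, let
$$6f_1(x)=\min\{0,2\|x\|-4\langle w,x\rangle\},\qquad6f_2(x)=\|x\|.$$
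Then $6F=\min\{\|\cdot\|,h\}$, where $h(x)=3\|x\|-4\langle w,x\rangle$ is convex and $h(w)=-1$.

If $x\ne0$ and $\|x\|\le h(x)$, the descent slope of $6F$ at $x$ is at least 1. Otherwise $6F(x)=h(x)$, and moving towards $w$ shows that the slope is at least $(h(x)+1)/2$. So a $1/24$-stationary point $\bar x$ has $h(\bar x)\le-1/2$. This forces $\|\bar x\|\ge1/2$ and $\langle w,\bar x\rangle\ge1/2$. A correct output $x$ therefore has $\langle w,x\rangle\ge1/4$.

Take $w$ uniform on the sphere, and consider the run in which every value of $f_1$ is reported as 0. The true run can succeed only if one of the at most $T+1$ points of this run is nonzero and satisfies $\langle w,x\rangle\ge\|x\|/4$. By the usual bound on spherical caps, each does so with probability at most $e^{-n/32}$. ∎

For critical points the obstruction disappears. We first need a test for a single term.

**Lemma 4.1** *Under Assumption A, let $f=f_i$ and $\gamma=\epsilon^2\delta r/(96n)$. Given a rational $x\in X$, one can compute in polynomial time $z\in X$ such that at least one of the following holds:*

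a) *$f(z)\le f(x)-\gamma$;*

b) *some $g\in\partial_\delta f(x)$ satisfies $\langle g,y-x\rangle\ge-\epsilon$ for all $y\in X$.*

**Proof.** Choose a rational $t\in[f(x)+\gamma,f(x)+2\gamma]$, and let
$$K=\{y\in X\cap\mathbb B(x,\delta):f(y)\le t\}.$$
This set is centered, as in Lemma 3.1. So is the set of pairs $(z,\varrho)$ with $\varrho\ge0$ and $z\pm\varrho e_j\in K$ for all coordinate vectors $e_j$. Put $\theta=\epsilon\delta/8$. Maximize $\varrho$ over these pairs with accuracy $\theta r/2$, and return $z$.

Suppose b) fails. By the minimax theorem there is $v\in X-x$ with $\langle g,v\rangle<-\epsilon$ for all $g\in\partial_\delta f(x)$. By the mean value theorem (Clarke (1990), Theorem 2.3.7),
$$f(y+\tau v)\le f(y)-\epsilon\tau$$
whenever $\tau\ge0$ and both points lie in $\mathbb B(x,\delta)$.

In particular, $x'=x+\delta v/4$ satisfies $f(x')\le f(x)-2\theta$. Thus $K$ contains $x'+\theta(X-x')$, and hence a ball of radius $\theta r$. It follows that $\varrho\ge\theta r/2$ and $\mathbb B(z,\theta r/(2n))\subset K$. With $\tau=\theta r/(4n)$ we have $z-\tau v\in K$, so
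$$f(z)\le t-\epsilon\tau=t-3\gamma\le f(x)-\gamma.\qquad∎$$

**Theorem 4.2** *Fix $m\ge2$. Under Assumption A alone, a $(\delta,\epsilon)$-critical point of (1.1) can be computed deterministically within the time (1.3).*

**Proof.** Let $\epsilon'=\epsilon/(2m+2)$, let $\gamma$ be the constant of Lemma 4.1 for $(\delta,\epsilon')$, and put $\eta=\gamma/5$. The set
$$K_i^*=\{y\in X:f_i(y)\le\min\nolimits_Xf_i+\eta\}$$
contains a ball of radius $\eta r/2$. We run one ellipsoid method for each $i$ and give it only cuts for $K_i^*$. By Theorem 2.1 c), the total number of cuts is polynomially bounded. It thus suffices to describe a round that produces either a cut or a critical point.

Let $a_i$ be the point currently proposed by the $i$-th method. If some $a_i\notin X$, supply a cut for $X$. Otherwise choose rational $t_i\in[f_i(a_i)+\eta,f_i(a_i)+2\eta]$ and set
$$\tilde f_i=\max\{f_i,t_i\}.$$
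These functions are 1-Lipschitz and quasiconvex, have comparison oracles, and are minimized at the known points $a_i$. They satisfy $|\tilde f_i|\le2$, which is the only bound used above.

Theorem 4.1 therefore gives $x$ within $\eta$ of an $\epsilon'$-stationary point $\bar x$ of $\sum_i\tilde f_i$. Apply Lemma 4.1 to each $f_i$ at $x$, obtaining $z_i$.

*Case 1: $f_i(z_i)\le t_i-4\eta$ for some $i$.* The set $\{y\in X:f_i(y)\le t_i-3\eta\}$ is centered, contains $K_i^*$, and excludes $a_i$. Theorem 2.1 b) gives a cut at $a_i$.

*Case 2: there is no such $i$.* We claim that $x$ is critical. Use Remark 2.1 and the maximum rule (Clarke (1990), Proposition 2.3.12). They give $g_i'\in\partial^\circ f_i(\bar x)\subset\partial_\delta f_i(x)$ and $\lambda_i\in[0,1]$, with $\lambda_i=1$ if $f_i(\bar x)>t_i$, such that
$$\Big\langle\sum_i\lambda_ig_i',\,y-x\Big\rangle\ge-2\epsilon'-m\eta\qquad(y\in X).$$

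If $\lambda_i<1$, then $f_i(x)\le t_i+\eta$, so $f_i(z_i)>f_i(x)-\gamma$. Lemma 4.1 then gives $g_i''\in\partial_\delta f_i(x)$ with $\langle g_i'',y-x\rangle\ge-\epsilon'$ on $X$. Set $g_i=\lambda_ig_i'+(1-\lambda_i)g_i''$ in this case, and $g_i=g_i'$ otherwise. Then $g_i\in\partial_\delta f_i(x)$, and
$$\Big\langle\sum_ig_i,\,y-x\Big\rangle\ge-(2m+2)\epsilon'=-\epsilon\qquad(y\in X).\qquad∎$$

**Remark 4.1** Under Assumption A, the subproblem (1.2) can thus be solved to criticality in polynomial time for every Lipschitz quasiconvex $f$. This concerns the subproblem only. We do not enforce the angle condition that Papa Quiroz et al. (2015) impose on their errors.

## 5 Lower Bound

A *local query* at $x\in X$ returns the germs of all the $f_i$ at $x$. It therefore reveals values, subdifferentials and any derivatives that exist.

Throughout this section $p=m-1\ge2$, $\Lambda$ is a large power of two, $N=\Lambda^p$ and $V=\{0,\dots,N\}^p$. We first prove a lower bound for Lipschitz functions on $V$. We then represent each such function by $m$ quasiconvex terms.

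### 5.1 Local Search on a Grid

Two points of $V$ are neighbors if their $\|\cdot\|_1$ distance is 1. Let $\mathcal G$ be the class of functions $\psi:V\to\mathbb Z$ such that:

- values at neighbors differ by at most $\Lambda$;
- exactly one vertex $v^*$, the *sink*, has no neighbor of strictly smaller value.

The next proof uses unpredictable paths in the sense of Benjamini et al. (1998), which Bubeck and Mikulincer (2020) brought into this subject. The path is fixed gradually, by the method of conditional expectations of Erdős and Selfridge (1973).

**Lemma 5.1** *Let $h=\log_2N$ and $\kappa=(144ph/\Lambda)^{p-1}$. A deterministic algorithm that finds the sink of every $\psi\in\mathcal G$ needs at least $\kappa^{-1}-1$ values in the worst case.*

**Proof.** Count the output as a last query, and suppose there are $T<1/\kappa$ queries. We construct an adversary whose sink is never queried.

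*The random path.* For $0\le j<h$, place independent variables, uniform on $[0,2^j/h]$, at the multiples of $2^j$ in $[0,N]$. Interpolate them linearly. The sum of these $h$ functions is a 1-Lipschitz function $Y:[0,N]\to[0,N]$.

Take independent copies $Y_2,\dots,Y_p$, and for integer $t$ put
$$P(t)=(t,\lfloor Y_2(t)\rfloor,\dots,\lfloor Y_p(t)\rfloor).$$
Join $P(t)$ to $P(t+1)$ by changing the coordinates in order, which takes at most $p$ steps. This gives a path $w_0,w_1,\dots$ in $V$.

At *time $t$* the adversary has fixed the variables of level $j$ located before $t+2^j$, for every $j$. They determine the path up to its *head* $w_k=P(t)$. We start at time 0 with an arbitrary choice.

*The answers.* Let $\beta(v)$ be the maximum, over past queries $q$, of the answer at $q$ minus $\Lambda\|v-q\|_1$. Initially $\beta=-\infty$. Call a path *free* if $\beta(w_i)\le-i$ for all $i\ge k$. We will ensure that a free path consistent with the fixed variables always exists.

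The adversary answers with the current function

$$\psi(v)=\min\ \max\{l-k,\ \beta(v_0),\ \beta(v_1)+1,\dots,\beta(v_l)+l\},\tag{5.7}$$

where the minimum is over all walks $v=v_0,\dots,v_l=w_k$. Then $\psi\ge\beta$ and $\psi\ge-k=\psi(w_k)$. For $v\ne w_k$,
$$\psi(v)=\max\{\beta(v),\,1+\min\nolimits_{v'\sim v}\psi(v')\}.$$
Since $\beta$ is $\Lambda$-Lipschitz, it follows that $\psi\in\mathcal G$, with sink $w_k$.

The function $\psi$ never increases, as we check for the two possible updates.

- When an answer is recorded, the new $\beta$ is still at most the old $\psi$. Insert in (5.7) a walk along which the old $\psi$ strictly decreases.
- When the head advances along a free path, extend every walk along that path. The maximum in (5.7) does not grow.

Since also $\psi\ge\beta$, all past answers remain correct.

*The effect of one query.* On receiving $q$, the adversary first advances the time by $\Lambda$ if $0<q_1-t<\Lambda$. When it answers, $\Delta=q_1-t$ therefore satisfies $\Delta\le0$ or $\Delta\ge\Lambda$.

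Suppose the answer destroys a free path. Then $\psi(q)>-i+\Lambda\varrho$ for some $i\ge k$, where $\varrho=\|q-w_i\|_1$. Consider the walk that goes from $q$ to $w_i$ in $\varrho$ steps and then follows the path backwards to $w_k$. Its first part contributes at most $-i+\Lambda\varrho$ to (5.7). The other terms are at most $-i+2(i-k)+\varrho$. Hence
$$(\Lambda-1)\varrho<2(i-k).$$

Let $t+\tau$ be the first coordinate of $w_i$. Since $i-k\le p\tau$, we get $\varrho<4p\tau/\Lambda\le\tau/2$. Thus $\Delta>\tau/2>0$, and so $\Delta\ge\Lambda$. The $j$-th coordinate of $w_i$ is within 2 of $Y_j(t+\tau)$. It follows that

$$|q_j-Y_j(q_1)|\le\varrho+2\le9p\Delta/\Lambda\qquad(j=2,\dots,p).\tag{5.8}$$

If $\Delta\ge\Lambda$, let $E_q$ be the event that $|q_j-Y_j(q_1)|\le9p\Delta/\Lambda$ for $j=2,\dots,p$. If $\Delta\le0$, let $E_q$ be empty. By (5.8), only paths in $E_q$ can be destroyed.

To bound its probability, choose the level whose spacing lies in $(\Delta/4,\Delta/2]$. The variable of this level nearest to $q_1$ is not yet fixed, and it has weight at least $1/2$ in $Y_j(q_1)$. So the conditional density of $Y_j(q_1)$ is at most $8h/\Delta$. By independence, $E_q$ has conditional probability at most $\kappa$.

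*Conclusion.* At each advance, the adversary fixes the new variables so that the conditional probability of the union of the past events $E_q$ does not increase. Such a choice exists by averaging. This probability stays at most $T\kappa<1$. Some consistent path therefore avoids all the events, and by induction it is free at every stage.

After the last query, advance once more. The total advance is at most $(T+1)\Lambda\le N$. The new sink has a value below every answer given, so it was never queried. ∎

### 5.2 From the Grid to Quasiconvex Terms

Fix $\psi\in\mathcal G$. At each $v\ne v^*$, *mark* the edge to the first lower neighbor in a fixed order. We extend $\psi$ to the faces of the grid, in the style of the discrete Morse functions of Forman (1998).

Let $Z=[0,2N]^p$. An integer point $z\in Z$ represents the face of the cubical grid on $V$ with center $z/2$. The dimension of this face is the number of odd coordinates of $z$. Define
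$$U(z)=2\max\{\psi(v):v\text{ is a vertex of the face}\}+\text{its dimension},$$
except that $U(z)=2\psi(v)-1$ if the face is the edge marked at $v$.

Put $B=3\Lambda$. A unit step that turns an even coordinate into an odd one raises $U$ by an amount in $[1,B]$. The only exception is the step from $2v$ along the edge marked at $v$, which lowers $U$ by 1. Consequently:

**(P1)** Every integer point other than $2v^*$ has a lower neighbor.

**(P2)** Every face of positive dimension of the unit grid on $Z$ has a coordinate direction in which all its edges change $U$ with the same sign.

Property (P2) is trivial in dimension one. A larger face has at most one exceptional edge, and we choose a direction not parallel to it.

Extend $U$ to $Z$ by multilinear interpolation. Then $|\partial_iU|\le B$, and $\partial_iU$ is $2B$-Lipschitz in each of the other coordinates. Set
$$K=64pB,\qquad r_j=\frac{2^j}{16pB},$$
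and let $J=O(\log\Lambda)$ be the least index with $r_J\ge2N$. Define
$$\chi_j(t)=\sum_{k=j}^Jr_k\big(1-\cos(t/r_k)\big).$$
Since $1-\cos t\ge t/3$ on $[1,2]$, a single term of this sum gives

$$\chi_j(t)\ge|t|/3\qquad\text{for }r_j\le|t|\le2N.\tag{5.9}$$

For $a\in Z$, let
$$G(a)=\max_{b\in Z}\Big\{U(b)-K\sum_i\chi_0(a_i-b_i)\Big\},\qquad\Phi(a)=G(a)-\frac14\sum_i\operatorname{dist}(a_i,\mathbb Z).$$

**Lemma 5.2** *If $a\in Z$ and $|a-2v^*|_\infty>2r_0$, there is a signed coordinate vector $e$ such that $a+\tau e\in Z$ and $\Phi(a+\tau e)\le\Phi(a)-\tau/4$ for all small $\tau>0$.*

**Proof.** Let $\Omega=\{b\in Z:|b-a|_\infty\le2r_0\}$ and $I=\{i:\operatorname{dist}(a_i,\mathbb Z)>2r_0\}$. For $b\in\Omega$, rounding the coordinates outside $I\cup\{i\}$ changes $\partial_iU(b)$ by at most $8pBr_0=1/2$. We claim that one of the following holds for some $e=\pm e_i$.

(i) The interval $[a_i-2r_0,a_i+2r_0]$ lies in $[0,2N]$, and $U$ decreases along $e$ at rate at least $1/2$ throughout $\Omega$.

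(ii) The direction $e$ is feasible at $a$ and increases $\operatorname{dist}(a_i,\mathbb Z)$ at unit rate. Also, $U$ decreases along $e$ on $\{b\in\Omega:\langle b-a,e\rangle\ge0\}$.

If $I\ne\emptyset$, then (P2), applied to the nearby face with free coordinates $I$, gives (i).

If $I=\emptyset$, the integer point $z$ nearest to $a$ has a lower neighbor $z+e'$ by (P1). If $z-e'$ lies in $Z$ and is higher than $z$, we again have (i). Otherwise we can choose $e=\pm e'$ with $z+e\in Z$ lower than $z$ and $\langle a-z,e\rangle\ge0$. This gives (ii).

Now let $b'$ attain the maximum defining $G(a')$, where $a'=a+\tau e$. By (5.9) and $K>3B$, we have $|b'-a'|_\infty<r_0$.

In case (i), the point $b=b'-\tau e$ shows that $G(a)\ge G(a')+\tau/2$. The other term of $\Phi$ changes by at most $\tau/4$.

In case (ii), take $b=b'-\tau'e$ with $\tau'=\min\{\tau,\max\{0,\langle b'-a,e\rangle\}\}$. Then $U(b)\ge U(b')$ and $|b_i-a_i|\le|b_i'-a_i'|$. Since $\chi_0$ is even and increasing on $[0,r_0]$, we get $G(a)\ge G(a')$. The other term of $\Phi$ decreases by $\tau/4$. ∎

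Next we write $G$ as a convex function evaluated on a fixed surface. The surface uses one circle per scale and coordinate, in the spirit of Assouad (1983). This costs only logarithmic factors in the Lipschitz constant.

Let $\omega(t)=(\cos t,\sin t)$, and define
$$D=\prod_{k=0}^J\{y\in\mathbb R^2:\|y\|\le r_k\},\qquad\Gamma(t)=\big(r_k\,\omega(t/r_k)\big)_{k=0}^J\in D.$$
The curve $\Gamma$ is $\sqrt{J+1}$-Lipschitz.

**Lemma 5.3** *There is a convex $K\sqrt{p(J+1)}$-Lipschitz function $c$ on $\mathbb R^{2p(J+1)}$ such that:*

a) *$c(\Gamma(a_1),\dots,\Gamma(a_p))=G(a)$ for all $a\in Z$;*

b) *the germ of $c$ at $y\in D^p$ is determined by the values of $\psi$ at $O(J^{p+1})$ vertices that depend only on $y$;*

c) *$c$ is minimized at $0$.*

**Proof.** Let $H=32p(J+1)$. Put $S_0=Z$ and $C_0=0$. For $1\le j\le J+1$, put
$$S_j=Z\cap(r_j/H)\mathbb Z^p,\qquad C_j=pBr_j.$$
For $0\le j\le J+1$ and $b\in S_j$, define the affine functions of $y$
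$$P_k(b,y)=\sum_{i=1}^p\big(r_k-\langle\omega(b_i/r_k),y_{ik}\rangle\big),\qquad\ell_{j,b}(y)=U(b)-C_j-K\sum_{k=j}^JP_k(b,y).$$
Let $c=\max_{j,b}\ell_{j,b}$. It is convex and has the stated Lipschitz constant.

a) At $y=(\Gamma(a_i))_i$ we have $\sum_{k\ge j}P_k(b,y)=\sum_i\chi_j(a_i-b_i)$. So the maximum over level $j=0$ is $G(a)$, and $G(a)\ge U(a)$. For $j\ge1$, (5.9) gives
$$U(b)-U(a)\le B\|a-b\|_1\le C_j+K\sum_i\chi_j(a_i-b_i),$$
so $\ell_{j,b}(y)\le U(a)$.

b) Fix $y\in D^p$. Each $P_k(\cdot,y)$ is nonnegative and 1-Lipschitz for $\|\cdot\|_1$. Call $(j,b)$ *live* if $P_k(b,y)<r_k/8$ for all $j\le k\le J$. This condition does not involve $\psi$.

Suppose it fails at $k$. Choose $b'\in S_{k+1}$ with $\|b-b'\|_1\le2pr_k/H$. Then
$$\ell_{k+1,b'}(y)-\ell_{j,b}(y)\ge\frac{Kr_k}8-2pBr_k-(B+KJ)\frac{2pr_k}H\ge2pBr_0.$$
Hence, near $y$, the function $c$ is the maximum over the live pairs.

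Let $(j,b)$ and $(j,b')$ be live, with $j\le J$. For $j\le k\le J$, both $\omega(b_i/r_k)$ and $\omega(b_i'/r_k)$ make an angle less than 1 with $y_{ik}$. So $(b_i-b_i')/r_k$ is within 2 of $2\pi\mathbb Z$. Since $4<2\pi-2$, the bound $|b_i-b_i'|\le2r_{k+1}$ implies $|b_i-b_i'|\le2r_k$. Descending from $k=J$ gives $|b-b'|_\infty\le2r_j$, and this bound is trivial for $j=J+1$.

Thus each level $j\ge1$ has at most $(2H+1)^p$ live points. The live points of level 0 lie in a cube of side less than 1. At a point, or on such a cube, $U$ depends on $O(1)$ nearby values of $\psi$. This proves b).

c) At $y=0$ only level $J+1$ is live, and its functions are constant. ∎

**Theorem 5.1** *Fix $m\ge3$. For every sufficiently small $\epsilon$ there is a family of instances of (1.1) that satisfy Assumption A, with $n=O(\log(1/\epsilon))$ and $r\ge\epsilon^m$, and have the following properties.*

a) *The body $X$, the terms $f_1,\dots,f_{m-1}$ and a minimizer of $f_m$ are the same for all instances. The term $f_m$ is convex.*

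b) *A deterministic algorithm that knows these data and finds an $(\epsilon^{m-1},\epsilon)$-stationary point of every instance needs at least $\epsilon^{-(m-2)}/\log^{4m}(1/\epsilon)$ local queries in the worst case.*

**Proof.** *The terms.* Let $A=K\sqrt{p(J+1)}+1$ and $\Theta=2(A\sqrt{J+1}+1)$. For $t\in\mathbb R$, let $\hat t$ be its projection onto $[0,2N]$. For $y\in\mathbb R^{2(J+1)}$, put
$$W(t,y)=A\|y-\Gamma(\hat t)\|-\tfrac14\operatorname{dist}(\hat t,\mathbb Z)+|t-\hat t|.$$
This function is convex in $y$ and $\Theta/2$-Lipschitz in each argument.

For fixed $y$, the map $t\mapsto\xi=t-W(t,y)/\Theta$ has slopes in $[1/2,3/2]$. Let $t=Q(\xi,y)$ be its inverse, a 3-Lipschitz function of $(\xi,y)$. It is quasiconvex, because
$$\{Q\le t\}=\{(\xi,y):\xi+W(t,y)/\Theta\le t\}.$$

On $X_0=([-4r_J,4r_J]\times D)^p$, with variables $(\xi_i,y_i)_{i\le p}$, define
$$f_i=\Theta\,Q(\xi_i,y_i)\quad(i\le p),\qquad f_m=c(y)-\Theta\sum_i\xi_i.$$
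Part a) follows from Lemma 5.3 c). In the coordinates $a_i=Q(\xi_i,y_i)$ and $y$,

$$F=c(y)+\sum_{i=1}^pW(a_i,y_i).\tag{5.10}$$

*The stationary points.* If $a_i\in[0,2N]$ and $y_i\in D$, then $|\xi_i|<4r_J$. So the following moves are feasible.

- If some $a_i\notin[0,2N]$, move it towards this interval with $y$ fixed. Then $F$ decreases at rate 1.
- If $a\in Z$ and some $y_i\ne\Gamma(a_i)$, move $y_i$ towards $\Gamma(a_i)$ with $a$ fixed. By the choice of $A$, $F$ decreases at rate at least 1.
- If $a\in Z$ and $y_i=\Gamma(a_i)$ for all $i$, then $F=\Phi(a)$ by (5.10) and Lemma 5.3 a). Unless $|a-2v^*|_\infty\le2r_0$, move $a$ as in Lemma 5.2, keeping $y_i=\Gamma(a_i)$. Then $F$ decreases at rate at least $1/4$.

In each case the point $(\xi,y)$ moves with speed at most $3\sqrt{J+1}$. So every $1/(13\sqrt{J+1})$-stationary point has $|a-2v^*|_\infty\le2r_0$. Any point within $1/6$ of it has $|a-2v^*|_\infty<1$, and therefore identifies $v^*$.

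*Counting queries.* By Lemma 5.3 b), a local query can be answered from $O(J^{p+1})$ values of $\psi$. Lemma 5.1 shows that $\Omega(\Lambda^{p-1}/\log^{2p}\Lambda)$ local queries are needed.

*Normalization.* All terms are $L$-Lipschitz with $L=3p\Theta$, which is of order $\Lambda\log\Lambda$. Also $\mathbb B(0,r_0)\subset X_0\subset\mathbb B(0,R_0)$ with $R_0=O(\Lambda^p)$. Replace $X_0$ by $X_0/R_0$, and $f_i$ by
$$x\mapsto\frac{f_i(R_0x)-f_i(0)}{LR_0}.$$
The constants $f_i(0)$ cost one extra query. Assumption A now holds with $r=r_0/R_0$, and the two tolerances become
$$\delta_0=\frac1{6R_0},\qquad\epsilon_0=\frac1{13L\sqrt{J+1}}.$$

Choose the largest $\Lambda$ for which $\epsilon_0\ge\epsilon$. It is of order $\epsilon^{-1}\log^{-3/2}(1/\epsilon)$. For small $\epsilon$ we then have $\delta_0\ge\epsilon^{m-1}$, $r\ge\epsilon^m$ and $n=p(2J+3)=O(\log(1/\epsilon))$. Since $\frac32(p-1)+2p<4m$, part b) follows. ∎

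**Remark 5.1** The bound also restricts deterministic splitting methods. The first $m-1$ terms are known completely, so their proximal maps give no information about $\psi$. The proximal map of the convex term can be approximated to accuracy $\epsilon^{O(1)}$ from polylogarithmically many values, by Theorem 2.1 a), provided the proximal parameter and its inverse are polynomial in $1/\epsilon$. Inexact proximal steps of this kind therefore cannot improve the exponent.

## 6 Conclusion and Future Works

- Under Assumptions A and B, and for fixed $m$, the deterministic complexity of $(\delta,\epsilon)$-stationarity has exponent exactly $m-2$ in $1/\epsilon$, when the dependence on $n$ and $\log(1/r\delta)$ is required to be polynomial. For two terms, a critical point is computable in polynomial time under Assumption A alone.
- Theorem 5.1 concerns Definition 2.1. Its instances may have Clarke stationary points on ridges far from the sink. Whether the exponent of Theorem 4.2 is optimal for $m\ge3$ remains open.
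- The adversary of Lemma 5.1 is adaptive, so the lower bound does not cover randomized methods. Their optimal exponent is not determined here.
- Our upper bounds use exact comparisons and the ellipsoid method. It would be useful to allow noisy values and to reduce the polynomial factor.

## References

Assouad P (1983) Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France 111: 429-448.

Benjamini I, Pemantle R, Peres Y (1998) Unpredictable paths and percolation. Ann. Probab. 26: 1198-1211.

Bubeck S, Mikulincer D (2020) How to trap a gradient flow. Proceedings of COLT.

Clarke FH (1990) Optimization and nonsmooth analysis. SIAM, Philadelphia.

Davis D, Drusvyatskiy D, Lee YT, Padmanabhan S, Ye G (2022) A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. Proceedings of NeurIPS.

Ekeland I (1974) On the variational principle. J. Math. Anal. Appl. 47: 324-353.

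Erdős P, Selfridge JL (1973) On a combinatorial game. J. Combin. Theory Ser. A 14: 298-301.

Fearnley J, Goldberg PW, Hollender A, Savani R (2025) The complexity of computing KKT solutions of quadratic programs. J. ACM; arXiv:2311.13738.

Forman R (1998) Morse theory for cell complexes. Adv. Math. 134: 90-145.

Freund RW, Jarre F (2001) Solving the sum-of-ratios problem by an interior-point method. J. Global Optim. 19: 83-102.

Goldstein AA (1977) Optimization of Lipschitz continuous functions. Math. Program. 13: 14-22.

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin.

Hollender A, Zampetakis M (2023) The computational complexity of finding stationary points in non-convex optimization. Proceedings of COLT; arXiv:2310.09157.

Hu Y, Yu CKW, Yang X (2017) Incremental subgradient methods for minimizing the sum of quasi-convex functions. arXiv:1710.06073.

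Kornowski G, Shamir O (2022) Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. 23.

Pang JS, Peng Y (2025) Quasi-difference-convexity: modernization of quasi-differentiable optimization. arXiv:2507.12413.

Papa Quiroz EA, Mallma Ramirez L, Oliveira PR (2015) An inexact proximal method for quasiconvex minimization. European J. Oper. Res. 246: 721-729.

Pardalos PM, Vavasis SA (1991) Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. 1: 15-22.

Pascoletti A, Serafini P (1984) Scalarizing vector optimization problems. J. Optim. Theory Appl. 42: 499-524.

Rockafellar RT, Wets R (1998) Variational analysis. Springer, Berlin.

The computational landscape of constrained cubic regularization and quadratic programming (2026). Preprint, arXiv:2612.28880.

Vavasis SA (1993) Black-box complexity of local minimization. SIAM J. Optim. 3: 60-80.

Zhang J, Lin H, Jegelka S, Sra S, Jadbabaie A (2020) Complexity of finding stationary points of nonconvex nonsmooth functions. Proceedings of ICML.
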